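\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\X}{\mathcal X}
\newcommand{\Pk}{\mathsf P}

\title{A Rounding Proof of the Fixed-Horizon Error Rates\\
for Array-RQMC Metropolis--Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Du, Dick, Pan and Zhu that
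one-dimensional Array-RQMC Metropolis--Hastings (MH), run with $N$ chains over
a fixed horizon, has sampling mean squared error $\mathcal O(N^{-4/3})$ for
tests of bounded variation. The original proof estimates the volume of tubes
around the boundary of a three-dimensional event. We instead round the inputs
of the update to the midpoints of a grid. Whether the new state lies below a
threshold is decided by three scalar comparisons, and a union bound shows that
rounding rarely changes any of them. The theorem follows under its original
hypotheses, with a smaller constant and with no cutoff on $N$. The same
argument proves the conditional multidimensional bound of those authors without
its left-continuity assumption.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo estimates expectations by simulating a chain, often
one of Metropolis--Hastings (MH) type. Averaging $N$ independent copies of the
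chain over $T$ steps gives a sampling mean squared error (MSE) of order
$N^{-1}$. Array-RQMC \citep{LLT2008} uses randomized quasi-Monte Carlo (RQMC)
points to do better. Before each step the copies are sorted, and they are then
advanced together by one randomized point set whose first coordinate selects
the copy to be moved.

Rates for this method are known in a few settings. \citet{LLT2008} obtained
variance $\mathcal O(N^{-3/2})$ for scalar chains simulated by inversion from
stratified points, and \citet{ELL2023} treated stratified simulation of
multidimensional chains whose components move independently. The results of
\citet{GC2015} give $o(N^{-1})$ under Hilbert sorting. For MH, where the
accept--reject decision makes the update discontinuous,
\citet[Theorem~3.6]{DDPZ2026} proved the rate $\mathcal O(N^{-4/3})$ for scalar
chains driven by scrambled nets. Their Theorem~3.3 gives a conditional bound
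$\mathcal O(N^{-1-1/(p+2)})$ in state dimension $p$. We know of no other proof
of either theorem.

The proof of the scalar rate in \citet{DDPZ2026} is geometric. It considers the
set of inputs in $[0,1)^3$ that send the new state into a half-line, splits the
boundary of this set into four pieces, and bounds the volume of a tube around
each piece, using two covering lemmas. A further proposition, in the spirit of
\citet{HW2015}, converts tube volume into variance. The purpose of this paper is
to show that these steps can be omitted.

Our argument runs the update twice, once with a uniform input and once with that
input rounded to a grid of mesh $1/k$, where $k$ is of order $N^{1/3}$. A net
integrates the rounded update exactly. The one-step variance of a half-line
indicator is therefore at most a multiple of $N^{-1}$ times the probability that
the two runs end on different sides of the threshold. For this to happen, they
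must answer one of three questions differently: whether the proposal is
accepted, whether the proposal is below the threshold, and whether the old state
is below the threshold. The hypotheses bound each of these probabilities by
$\mathcal O(1/k)$ directly. This gives $N^{-4/3}$, and Koksma's inequality
extends the bound to tests of bounded variation.

Three ingredients are taken from \citet{DDPZ2026} and proved again here: the
martingale decomposition of the error, the description of the MH update by three
events, and the subtraction of a cellwise constant function before the variance
bound of \citet{Owen1998} is applied. They subtract cell averages, whereas we
subtract midpoint values. Our contribution is the resulting coupling argument,
together with the use of a standard duality device to pass from indicators to
general tests. Apart from textbook probability, we quote only the basic
properties of scrambled nets in Section~\ref{sec:nets}, whose variance bound has
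the Monte Carlo order $N^{-1}$.

Section~\ref{sec:background} collects the background, and
Section~\ref{sec:results} describes the algorithm and states the results.
Section~\ref{sec:discussion} compares the two proofs. The proofs are in the
appendices. The main result, Theorem~\ref{thm:main}, needs only
Appendices~\ref{app:round}, \ref{app:innov} and~\ref{app:one}.

\section{Background}
\label{sec:background}

\subsection{Notation}

The state space $\X\subseteq\mathbb R^p$ is a product of intervals, possibly
unbounded, and $D=p+2$. Lebesgue measure on $\mathbb R^D$ is $\lambda_D$. Vector
inequalities are componentwise, and
$A_{\bm x}:=\{\bm z\in\X:\bm z\le\bm x\}$ for $\bm x\in\mathbb R^p$. We write
$\sigma(g)=\int g\dd\sigma$, and $\osc_R(g)=\sup_Rg-\inf_Rg$. The variation of a
function $g$ on an interval $I$ is
\[
 V_I(g):=\sup\Bigl\{\sum_{i=1}^n|g(z_i)-g(z_{i-1})|:
          z_0<\dots<z_n\text{ in }I\Bigr\}.
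\]
If it is finite, we write $g\in\mathrm{BV}(I)$. Such functions are bounded and
Borel, and no continuity is assumed of them.

For an integer $k\ge1$, the \emph{rounding} of $\xi\in[0,1)$ is
\[
 \bar\xi:=(\lfloor k\xi\rfloor+\tfrac12)/k,
\]
the midpoint of the interval $[i/k,(i+1)/k)$ that contains $\xi$. Vectors are
rounded coordinate by coordinate.

\subsection{Scrambled nets}
\label{sec:nets}

Let $b\ge2$ and $m\ge t\ge0$ be integers; the sizes $N=b^m$ are called
admissible. An elementary interval is a box in $[0,1)^D$ whose sides have the
form $[ib^{-r},(i+1)b^{-r})$ with integers $i,r\ge0$. A set of $N$ points is a
$(t,m,D)$-net in base $b$ if each elementary interval of volume $b^{t-m}$ holds
$b^t$ of them. After a nested uniform scramble, each point is uniform on
$[0,1)^D$ and the set is almost surely still such a net \citep{Owen1995}.
Moreover, the average $Qh$ of any $h\in L^2([0,1)^D)$ over the scrambled points
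satisfies
\begin{equation}\label{eq:gain}
 \Var(Qh)\le\frac{\Gamma_D}{N}\int h^2\dd\lambda_D,
 \qquad \Gamma_D:=b^t\Bigl(\frac{b+1}{b-1}\Bigr)^D;
\end{equation}
see \citet{Owen1998} or \citet[Sections~2.3--2.4]{PO2023}.

\subsection{Koksma constants}
\label{sec:koksma}

Call a finite signed Borel measure $\sigma$ on $\X$ \emph{balanced} if
$\sigma(\X)=0$. A number $0\le\kappa<\infty$ is a \emph{Koksma constant} for a
bounded Borel function $g$ if
\begin{equation}\label{eq:koksma}
 |\sigma(g)|\le\kappa\sup_{\bm x\in\mathbb R^p}|\sigma(A_{\bm x})|
 \qquad\text{for every balanced }\sigma.
\end{equation}
It is enough to check \eqref{eq:koksma} when $\sigma$ has finite support.
Indeed, any balanced $\sigma$ equals $c(\mu-\mu')$ for two probability measures
$\mu,\mu'$. Replace these by the empirical measures of $n$ independent draws. As
$n\to\infty$, both sides of \eqref{eq:koksma} converge almost surely to their
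values for $\sigma$, the left by the strong law of large numbers and the right
by the Glivenko--Cantelli theorem.

That the variation of $g$ serves as $\kappa$ is a form of the inequality of
\citet{Koksma1942} and \citet{Hlawka1961}; see \citet{Gotz2002} and
\citet{AD2015} for general measures. We include the classical summation by parts
where it is used.

\section{Array-RQMC MH and fixed-horizon results}
\label{sec:results}

\subsection{The Array-RQMC-MH algorithm}

The setting is that of \citet{DDPZ2026}. Let $\pi$ be the target density and
$q_j(\cdot\mid\bm z)$ the proposal density at step $j$. The proposal is
generated as $\bm Y_j(\bm z,\bm u)$ from a uniform $\bm u\in[0,1)^p$. These
functions are deterministic, finite and Borel. With
$\bm y=\bm Y_j(\bm z,\bm u)$, the acceptance probability and the update are
\[
 a_j(\bm z,\bm u):=\min\Bigl\{1,
   \frac{\pi(\bm y)q_j(\bm z\mid\bm y)}{\pi(\bm z)q_j(\bm y\mid\bm z)}\Bigr\},
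 \qquad
 \bm\Psi_j(\bm z,\bm u,w):=
 \begin{cases}\bm y,&w\le a_j(\bm z,\bm u),\\
              \bm z,&w>a_j(\bm z,\bm u),\end{cases}
\]
where $w\in[0,1)$, and $a_j=0$ if the denominator vanishes.

\begin{assumption}[Point sets]\label{ass:points}
The integers $b,t$ are fixed and $N=b^m$ is admissible. Steps $1,\dots,T$ use
independent nested uniform scrambles of $(t,m,D)$-nets in base $b$. Almost
surely, each of these has exactly one point with first coordinate in
$[i/N,(i+1)/N)$, for every $0\le i<N$.
\end{assumption}

All $N$ particles start at a deterministic $\bm x_0$ with $\pi(\bm x_0)>0$. At
step $j$ they are sorted into an array $\bm z_0,\dots,\bm z_{N-1}$. The order is
the increasing one if $p=1$. For $p>1$ it may come from any fixed Borel key,
such as a Hilbert index. We identify the array with the step function
\[
 \bm Z(v):=\bm z_{\lfloor Nv\rfloor},\qquad 0\le v<1.
\]
Each point $(v,\bm u,w)$ of the $j$th net then produces the new particle
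$\bm\Psi_j(\bm Z(v),\bm u,w)$. By Assumption~\ref{ass:points}, this is the usual
matching of points and particles by rank.

\subsection{Finite-horizon target and reduction to rounding}

Let $\Pk_j(\bm z,\cdot)$ be the law of $\bm\Psi_j(\bm z,\bm u,w)$ for uniform
$(\bm u,w)$. The ordinary chain has law
$\nu_j=\delta_{\bm x_0}\Pk_1\cdots\Pk_j$ at time $j$. Let $\widehat\nu_j$ be the
empirical measure of the particles at that time. Fix integers $0\le T_0<T$ and a
bounded Borel test $f$, and put $L=T-T_0$. The estimator and its target are
\[
 \widehat\mu_{N,T}(f):=\frac1L\sum_{j=T_0+1}^T\widehat\nu_j(f),\qquad
 \mu_T(f):=\frac1L\sum_{j=T_0+1}^T\nu_j(f).
\]
An error made at step $s$ reaches the estimator through the function
\[
 G_s:=\sum_{j=\max\{s,T_0+1\}}^T\Pk_{s+1}\cdots\Pk_jf,\qquad 1\le s\le T,
\]
where the term $j=s$, if present, is $f$.

For an array $\bm Z$ and a threshold $\bm x$, define the indicator
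\begin{equation}\label{eq:chi}
 \chi(v,\bm u,w):=\one\{\bm\Psi_s(\bm Z(v),\bm u,w)\le\bm x\}
\end{equation}
on $[0,1)^D$. We round at the resolution
\begin{equation}\label{eq:k}
 k:=b^{\lfloor(m-t)/D\rfloor},\qquad\text{so that}\qquad
 1/k\le b^{(t+D-1)/D}N^{-1/D}.
\end{equation}
The \emph{rounding probability} at step $s$ is
\[
 \rho_s:=\sup_{\bm Z,\bm x}
   \lambda_D\{\bm\xi\in[0,1)^D:\chi(\bm\xi)\ne\chi(\bar{\bm\xi})\},
\]
where $\bm x\in\mathbb R^p$ and $\bm Z$ runs over the arrays that can occur at
step $s$.

\begin{proposition}[Reduction to rounding]\label{prop:reduction}
Under Assumption~\ref{ass:points}, if $\kappa_s$ is a Koksma constant for $G_s$
for $1\le s\le T$, then
\[
 \E\bigl[(\widehat\mu_{N,T}(f)-\mu_T(f))^2\bigr]
 \le\frac{\Gamma_D}{NL^2}\sum_{s=1}^T\kappa_s^2\rho_s.
\]
\end{proposition}
\begin{proof}
See Appendices~\ref{app:round} and~\ref{app:innov}.
\end{proof}

\subsection{Multidimensional fixed-horizon theorem}

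Let $\bm\psi(\bm z)=(\psi_1(z_1),\dots,\psi_p(z_p))$ map $\X$ into $[0,1]^p$,
with each $\psi_r$ continuous and strictly increasing. The Hardy--Krause
variation $V_{\rm HK}$ of a function on $[0,1]^p$ is the sum of its Vitali
variations on the faces of positive dimension that contain $\bm 1$. The next
statement is Theorem~3.3 of \citet{DDPZ2026}, except that $\widetilde G_s$ need
not be left-continuous. Tubes appear only because they are part of its
hypothesis.

\begin{theorem}[Multidimensional bound]\label{thm:md}
Let Assumption~\ref{ass:points} hold. For $1\le s\le T$, suppose that
$G_s=\widetilde G_s\circ\bm\psi$ for some $\widetilde G_s$ on $[0,1]^p$ with
$V_{\rm HK}(\widetilde G_s)<\infty$. Suppose also that there are constants
$M_s<\infty$ and $\varepsilon_{0,s}>0$ such that the set $B=\{\chi=1\}$ obeys
\begin{equation}\label{eq:tube}
 \lambda_D\{\bm\xi\in\mathbb R^D:
     \operatorname{dist}_2(\bm\xi,\partial B)\le\varepsilon\}
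 \le M_s\varepsilon,\qquad0<\varepsilon<\varepsilon_{0,s},
\end{equation}
for every admissible $N$, every $\bm x$ and every array that can occur at step
$s$. Then, for all large admissible $N$,
\[
 \E\bigl[(\widehat\mu_{N,T}(f)-\mu_T(f))^2\bigr]
 \le\frac{C_{b,t,D}}{L^2}\sum_{s=1}^TM_sV_{\rm HK}(\widetilde G_s)^2\,
   N^{-1-1/D},
\]
with a finite constant $C_{b,t,D}$ determined by $b,t,D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:md}.
\end{proof}

\subsection{One-dimensional specialization}

Now let $p=1$ and $D=3$, so that $Z$ is nondecreasing. Write
$\beta_{j,x}(z):=\int_{A_x}q_j(y\mid z)\dd y$ for the proposal distribution
function. Proposals are generated by inversion, that is,
$Y_j(z,u):=\inf\{x\in\X:\beta_{j,x}(z)\ge u\}$ for $0<u<1$, and $Y_j(z,0):=z$.
Hence
\begin{equation}\label{eq:inverse}
 Y_j(z,u)\le x\iff u\le\beta_{j,x}(z),\qquad x\in\mathbb R,\quad0<u<1.
\end{equation}
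For $n\ge1$ and $0\le i,l<n$, let $R^{(n)}_{il}$ be the part of the square
$[\frac in,\frac{i+1}n]\times[\frac ln,\frac{l+1}n]$ that lies in
$[0,1)\times(0,1)$. The three regularity constants of \citet{DDPZ2026} are
\begin{gather*}
 C_{a,j}:=\sup_Z\,\sup_{n\ge1}\frac1n\sum_{i,l=0}^{n-1}
   \osc_{R^{(n)}_{il}}\bigl((v,u)\mapsto a_j(Z(v),u)\bigr),\\
 C_{\beta,j}:=\sup_{x\in\mathbb R}V_\X(\beta_{j,x}),\qquad
 \Lambda_j:=\sup_{x\in\mathbb R}V_\X\bigl(\Pk_j(\cdot,A_x)\bigr),
\end{gather*}
where $Z$ runs over the sorted arrays in $\X$ of every length. The next two
lemmas supply $\kappa_s$ and $\rho_s$ in Proposition~\ref{prop:reduction}.

\begin{lemma}[Koksma inequality and propagation]\label{lem:bv}
If $g\in\mathrm{BV}(\X)$, then $V_\X(g)$ is a Koksma constant for $g$. If also
$\Lambda_j<\infty$, then $V_\X(\Pk_jg)\le\Lambda_jV_\X(g)$.
\end{lemma}
\begin{proof}
Both claims come from summation by parts; see Appendix~\ref{app:one}.
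\end{proof}

\begin{lemma}[Rounding an MH update]\label{lem:three}
For $1\le s\le T$, we have $\rho_s\le(C_{a,s}+C_{\beta,s}+2)/k$.
\end{lemma}
\begin{proof}
This is a union bound over three comparisons; see Appendix~\ref{app:one}.
\end{proof}

\begin{theorem}[One-dimensional bound]\label{thm:main}
Let Assumption~\ref{ass:points} hold with $D=3$, and let $C_{a,j}$,
$C_{\beta,j}$ and $\Lambda_j$ be finite for $1\le j\le T$. Put
\[
 \mathcal H_s:=\sum_{j=\max\{s,T_0+1\}}^T\ \prod_{r=s+1}^j\Lambda_r,
\]
an empty product being one. Then, for every $f\in\mathrm{BV}(\X)$ and every
admissible $N$,
\begin{equation}\label{eq:main}
 \E\bigl[(\widehat\mu_{N,T}(f)-\mu_T(f))^2\bigr]
 \le\Gamma_3\,b^{(t+2)/3}\,\frac{V_\X(f)^2}{L^2}
   \sum_{s=1}^T(C_{a,s}+C_{\beta,s}+2)\,\mathcal H_s^2\,N^{-4/3}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\begin{remark}[Comparison of constants]
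Theorem~3.6 of \citet{DDPZ2026} has the same hypotheses. It asserts
\eqref{eq:main} for $N$ above a cutoff, with
$b^{(t+2)/3}(C_{a,s}+C_{\beta,s}+2)$ replaced by
\[
 \tfrac{\sqrt3}{4}\,b^{1+t/3}\,(14C_{a,s}+6C_{\beta,s}+84).
\]
The latter is larger by a factor of at least $\frac{3\sqrt3}{2}b^{1/3}>3$. Thus
Theorem~\ref{thm:main} implies their theorem, including its explicit constant.
\end{remark}

\subsection{Checkable verification routes}

The three comparisons also simplify the checking of the hypotheses. The
following proposition is not needed for either theorem.

\begin{proposition}[Verification]\label{prop:verify}
Let $p=1$.
\begin{enumerate}
\item[(i)] We have $\Lambda_j\le C_{a,j}+C_{\beta,j}+1$. In particular, the
hypothesis $\Lambda_j<\infty$ of Theorem~\ref{thm:main} follows from the other
two.
\item[(ii)] Let $\X=\mathbb R$ and $Y_j(z,u)=z+\tau_jH^{-1}(u)$, where
$\tau_j>0$ and $H$ is the distribution function of a positive symmetric density.
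Let $\pi$ be positive and continuous, and monotone on each of $R+1$ intervals
that cover $\mathbb R$. Suppose that
\[
 B_\pi:=\sup_{y\in\mathbb R}
   V_{\mathbb R}\bigl(\min\{1,\pi(\cdot+y)/\pi(\cdot)\}\bigr)<\infty.
\]
Then $\Lambda_j\le B_\pi+2$, and under Assumption~\ref{ass:points} the bound
\eqref{eq:main} holds with $B_\pi+R+4$ in place of $C_{a,s}+C_{\beta,s}+2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:verify}.
\end{proof}

Part (ii) recovers the rate in Proposition~3.9 of \citet{DDPZ2026} without
estimating $C_{a,j}$.

\section{Discussion and conclusions}
\label{sec:discussion}

The main saving is in the one-step estimate. Inequality \eqref{eq:round} and
Lemma~\ref{lem:three} replace the tube-to-variance bound of
\citet[Proposition~A.1]{DDPZ2026}, their tube lemma, and the boundary
decomposition and two covering lemmas of their Section~SM1.2. A tube records
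every input at which some small perturbation changes the outcome. The variance
bound requires only one specified perturbation, and its effect can be computed
by integrating over one coordinate at a time.

A second saving is in the passage from indicators to general tests. We apply the
deterministic inequality \eqref{eq:koksma} to a covariance measure. This avoids
the level-set and measure representations of the test function and the
conditional Minkowski and Fatou arguments of the original proof. It is also the
reason why Theorem~\ref{thm:md} needs no left continuity.

The exponents are unchanged, and so are the weights $\mathcal H_s$, which may
grow exponentially with $T$. The multidimensional theorem remains conditional,
since we do not verify its hypotheses for Hilbert-sorted arrays.

\appendix

\section{Proofs of Proposition~\ref{prop:reduction} and Theorem~\ref{thm:md}}

\subsection{One-step variance bound}
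\label{app:round}

Let $Q_s$ denote averaging over the $s$th net. For a bounded Borel function $h$
on $[0,1)^D$, put $\bar h(\bm\xi)=h(\bar{\bm\xi})$. By \eqref{eq:k}, each grid
cube of side $1/k$ is a disjoint union of elementary intervals of volume
$b^{t-m}$, so it holds exactly $N/k^D$ points. Since $\bar h$ is constant on
these cubes, $Q_s\bar h=\int\bar h$ almost surely. Applying \eqref{eq:gain} to
$h-\bar h$ gives
\begin{equation}\label{eq:round}
 \Var(Q_sh)=\Var\bigl(Q_s(h-\bar h)\bigr)
 \le\frac{\Gamma_D}{N}\int(h-\bar h)^2\dd\lambda_D.
\end{equation}

Define the innovation $\eta_s:=\widehat\nu_s-\widehat\nu_{s-1}\Pk_s$, a random
balanced measure. For bounded Borel $g$, let
$h(v,\bm u,w)=g(\bm\Psi_s(\bm Z(v),\bm u,w))$, where $\bm Z$ is the array at
step $s$. Then $Q_sh=\widehat\nu_s(g)$ by the definition of the algorithm, and
$\int h=\widehat\nu_{s-1}(\Pk_sg)$ by Fubini's theorem. Hence
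$\eta_s(g)=Q_sh-\int h$.

Let $\mathcal F_{s-1}$ be generated by the first $s-1$ scrambles. It determines
$\bm Z$ and is independent of the $s$th scramble, so we may condition on it and
treat $h$ as fixed. For $g=\one_{A_{\bm x}}$ we have $h=\chi$, and the integral
in \eqref{eq:round} is at most $\rho_s$. Uniformity of the points and
\eqref{eq:round} therefore give, for every bounded Borel $g$ and every $\bm x$,
\begin{equation}\label{eq:local}
 \E[\eta_s(g)\mid\mathcal F_{s-1}]=0,\qquad
 \E[\eta_s(A_{\bm x})^2]\le\Gamma_D\rho_s/N.
\end{equation}

\subsection{Innovation decomposition and proof of
Proposition~\ref{prop:reduction}}
\label{app:innov}

Put $\sigma(A):=\E[\eta_s(G_s)\,\eta_s(A)]$ for Borel $A\subseteq\X$. The
variable $\eta_s(G_s)$ is bounded, and $\eta_s$ is a difference of probability
measures. By dominated convergence, $\sigma$ is a balanced measure, and
$\sigma(g)=\E[\eta_s(G_s)\eta_s(g)]$ for bounded Borel $g$. By
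\eqref{eq:koksma}, the Cauchy--Schwarz inequality and \eqref{eq:local},
\[
 \E[\eta_s(G_s)^2]=\sigma(G_s)
 \le\kappa_s\sup_{\bm x}|\sigma(A_{\bm x})|
 \le\kappa_s\bigl(\E[\eta_s(G_s)^2]\bigr)^{1/2}(\Gamma_D\rho_s/N)^{1/2}.
\]
Thus $\E[\eta_s(G_s)^2]\le\Gamma_D\kappa_s^2\rho_s/N$.

By definition, $G_T=f$ and $G_s-\Pk_{s+1}G_{s+1}=\one\{s>T_0\}f$ for $s<T$.
Also $\widehat\nu_0(\Pk_1G_1)=L\mu_T(f)$, because
$\widehat\nu_0=\delta_{\bm x_0}$. Collecting the terms that involve each
$\widehat\nu_s$ gives
\[
 \sum_{s=1}^T\eta_s(G_s)
 =\sum_{s=T_0+1}^T\widehat\nu_s(f)-\widehat\nu_0(\Pk_1G_1)
 =L\bigl(\widehat\mu_{N,T}(f)-\mu_T(f)\bigr).
\]
By \eqref{eq:local}, the terms on the left are martingale differences, so their
second moments add. This proves Proposition~\ref{prop:reduction}.\qed

\subsection{Proof of Theorem~\ref{thm:md}}
\label{app:md}

If $\chi(\bm\xi)\ne\chi(\bar{\bm\xi})$, then the segment from $\bm\xi$ to
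$\bar{\bm\xi}$ meets $\partial B$. Its length is at most $\sqrt D/(2k)$. So
\eqref{eq:tube} gives $\rho_s\le M_s\sqrt D/(2k)$ as soon as
$\sqrt D/(2k)<\varepsilon_{0,s}$.

Next we show that $V_{\rm HK}(\widetilde G_s)$ is a Koksma constant for $G_s$.
Let $\sigma$ be balanced with finite support $S$, and take a finite product grid
in $[0,1]^p$ containing $\bm0$, $\bm1$ and $\bm\psi(S)$. For a function $h$ on
the grid, let $\Delta_rh(\bm y)$ be $h(\bm y)$ minus the value of $h$ at the
next grid point in direction $r$, with nothing subtracted if $y_r=1$. Put
$c=\Delta_1\cdots\Delta_p\widetilde G_s$. Telescoping in each direction gives
$\widetilde G_s(\bm y')=\sum_{\bm y\ge\bm y'}c(\bm y)$ at every grid point
$\bm y'$. Hence
\[
 \sigma(G_s)=\sum_{\bm y\ne\bm1}c(\bm y)\,
     \sigma\{\bm z:\bm\psi(\bm z)\le\bm y\},
\]
the term $\bm y=\bm1$ being zero because $\sigma$ is balanced. As each $\psi_r$
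is increasing, every set in this sum agrees on the finite set $S$ with some
$A_{\bm x}$. Now group the points $\bm y\ne\bm1$ by the index set
$\{r:y_r<1\}$. The sum of $|c(\bm y)|$ over one group is a Vitali sum for the
corresponding face, so
$\sum_{\bm y\ne\bm1}|c(\bm y)|\le V_{\rm HK}(\widetilde G_s)$. This proves
\eqref{eq:koksma} for finite support, which suffices by
Section~\ref{sec:koksma}.

Proposition~\ref{prop:reduction} and \eqref{eq:k} now give the theorem with
$C_{b,t,D}=\frac12\sqrt D\,\Gamma_D\,b^{(t+D-1)/D}$.\qed

\section{Proof of the one-dimensional theorem}
\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:bv}]
If $\sigma$ is balanced and supported on $y_0<\dots<y_n$, then
\[
 \sigma(g)=\sum_{i=0}^{n-1}\bigl(g(y_i)-g(y_{i+1})\bigr)\,\sigma(A_{y_i}).
\]
By Section~\ref{sec:koksma}, this proves the first claim. For the second, take
$z_0<\dots<z_n$ in $\X$ and choose the signs in
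$\sigma=\sum_{i=1}^n\pm\bigl(\Pk_j(z_i,\cdot)-\Pk_j(z_{i-1},\cdot)\bigr)$ so that
$\sigma(g)=\sum_{i=1}^n|\Pk_jg(z_i)-\Pk_jg(z_{i-1})|$. This measure is balanced
and has $|\sigma(A_x)|\le\Lambda_j$ for every $x$. The first claim gives
$\sigma(g)\le\Lambda_jV_\X(g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $\xi$ be uniform on $(0,1)$. For $c,c'\in[0,1]$ and
$g\in\mathrm{BV}((0,1))$,
\begin{align}
 \Prob\bigl(\one\{\xi\le c\}\ne\one\{\bar\xi\le c'\}\bigr)
   &\le|c-c'|+\frac1{2k},\label{eq:compare}\\
 \E|g(\xi)-g(\bar\xi)|&\le\frac{V_{(0,1)}(g)}{k}.\label{eq:var}
\end{align}
The first inequality holds because $\{\xi:\bar\xi\le c'\}=(0,c'')$, where $c''$
is a multiple of $1/k$ nearest to $c'$. The second holds because the
oscillations of $g$ on the $k$ grid intervals sum to at most $V_{(0,1)}(g)$.

Fix a sorted array $Z$ and $x\in\mathbb R$, and write $a=a_s$ and
$\beta=\beta_{s,x}$. Let $(v,u,w)$ be uniform on $(0,1)^3$. By
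\eqref{eq:inverse},
\begin{equation}\label{eq:bits}
 \begin{gathered}
 \chi(v,u,w)=I_1I_2+(1-I_1)I_3,\\
 I_1=\one\{w\le a(Z(v),u)\},\quad
 I_2=\one\{u\le\beta(Z(v))\},\quad
 I_3=\one\{Z(v)\le x\}.
 \end{gathered}
\end{equation}
Let $\bar I_1,\bar I_2,\bar I_3$ be the same indicators evaluated at
$(\bar v,\bar u,\bar w)$. Rounding can change $\chi$ only if it changes one of
the three.

For $I_1$, condition on $(v,u)$ and apply \eqref{eq:compare} to $w$:
\begin{equation}\label{eq:I1}
 \Prob(I_1\ne\bar I_1)
 \le\E\bigl|a(Z(v),u)-a(Z(\bar v),\bar u)\bigr|+\frac1{2k}
 \le\frac{C_{a,s}}k+\frac1{2k}.
\end{equation}
The last step is the definition of $C_{a,s}$ with $n=k$, since $(v,u)$ and
$(\bar v,\bar u)$ lie in a common cell $R^{(k)}_{il}$ and each cell has area
$k^{-2}$.

For $I_2$, condition on $v$ and apply \eqref{eq:compare} to $u$. As $Z$ is
nondecreasing, $\beta\circ Z$ has variation at most $C_{\beta,s}$, so
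\eqref{eq:var} gives
\[
 \Prob(I_2\ne\bar I_2)
 \le\E\bigl|\beta(Z(v))-\beta(Z(\bar v))\bigr|+\frac1{2k}
 \le\frac{C_{\beta,s}}k+\frac1{2k}.
\]

Finally, $I_3$ is monotone in $v$, so $\Prob(I_3\ne\bar I_3)\le1/k$ by
\eqref{eq:var}. Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Repeated use of Lemma~\ref{lem:bv} gives $V_\X(G_s)\le\mathcal H_sV_\X(f)$, so
$\kappa_s=\mathcal H_sV_\X(f)$ is a Koksma constant for $G_s$.
Lemma~\ref{lem:three} and \eqref{eq:k} give
$\rho_s\le(C_{a,s}+C_{\beta,s}+2)\,b^{(t+2)/3}N^{-1/3}$. Substituting both into
Proposition~\ref{prop:reduction} yields \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:verify}}
\label{app:verify}

Update two states $z,z'$ with the same uniform $(u,w)$. A union bound over the
three comparisons in \eqref{eq:bits} gives
\begin{align*}
 |\Pk_j(z,A_x)-\Pk_j(z',A_x)|
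 &\le\int_0^1|a_j(z,u)-a_j(z',u)|\dd u\\
 &\qquad+|\beta_{j,x}(z)-\beta_{j,x}(z')|+|\one_{A_x}(z)-\one_{A_x}(z')|.
\end{align*}
Summing along increasing sequences in $\X$, we obtain
\begin{equation}\label{eq:Lambda}
 \Lambda_j\le\sup_{n,\;z_0<\dots<z_{n-1}}\ \sum_{i=0}^{n-2}
   \int_0^1|a_j(z_{i+1},u)-a_j(z_i,u)|\dd u\;+\;C_{\beta,j}+1.
\end{equation}

(i) Let $Z$ be the array $z_0,\dots,z_{n-1}$. For $i\le n-2$, it takes both
values $z_i$ and $z_{i+1}$ on $[i/n,(i+1)/n]$. The $i$th integral in
\eqref{eq:Lambda} is therefore at most
$n^{-1}\sum_l\osc_{R^{(n)}_{il}}a_j(Z(\cdot),\cdot)$, and the sum over $i$ is at
most $C_{a,j}$.

(ii) Here $a_j(z,u)=\min\{1,\pi(z+\tau_jH^{-1}(u))/\pi(z)\}$. Its variation in
$z$ is at most $B_\pi$. As a function of $u$ it is continuous, takes values in
$[0,1]$ and has at most $R+1$ monotone pieces, so its variation in $u$ is at
most $R+1$. Also $\beta_{j,x}(z)=H((x-z)/\tau_j)$ is monotone in $z$, whence
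$C_{\beta,j}\le1$. Now \eqref{eq:Lambda} gives $\Lambda_j\le B_\pi+2$. Rounding
first $u$ and then $v$, and using \eqref{eq:var} each time, gives
\[
 \E\bigl|a_j(Z(v),u)-a_j(Z(\bar v),\bar u)\bigr|\le(R+1+B_\pi)/k.
\]
The proof of Theorem~\ref{thm:main} uses $C_{a,s}$ only to bound this
expectation in \eqref{eq:I1}. It therefore applies with $B_\pi+R+1$ in place of
$C_{a,s}$.\qed

\end{document}
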